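# Heavy-Tailed Activation Functions for Which Gradient Flow Reaches a Heaviside Network in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with Heaviside activations are often trained through a smooth substitute, which is exchanged for the Heaviside function after training. The exchange can undo what was learned, because nothing forces the trained activations to be binary. In this paper, we show that a suitable activation function makes it unnecessary. Let each unit fire according to a Student distribution function with infinite variance, and let its temperature be trained together with its weights. We prove that gradient flow on the expected loss reaches an *exact Heaviside network in finite time*, and that the loss never increases on the way. This holds for every depth, width, data set and loss, and for almost every initialization, without annealing or a penalty. Up to rescaling, no other smooth increasing activation has this property. For tails with infinite mean, an arbitrarily small penalty gives a polynomial time bound that does not depend on the data. Finally, we give versions for stochastic gradient descent and for deterministic forward passes.

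## 1 Introduction

Neural networks with the Heaviside activation $z\mapsto\mathbb I(z\ge0)$ pass one bit per unit. This makes them cheap to evaluate and their features easy to inspect, but it also makes their loss piecewise constant. A common remedy is to train a smooth network and to restore the Heaviside function at inference.

Recently, Park et al. [1] designed an activation function for this purpose,
$$\mathrm{HTAF}(z)=\mathrm{sigmoid}(\alpha_1\tanh(\alpha_0z)).$$
Their guiding idea is that the derivative should have heavy tails, and they observe nearly binary activations after training. They bound the error of the final exchange for one hidden layer, assuming that few pre-activations lie near zero. It is not shown that training produces such networks, and the complete removal of vanishing gradients is left open.

Behind this method lies a basic question: *is there an activation function for which gradient-based training always ends at a Heaviside network, so that nothing is lost at inference?*

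In this paper, we answer the question and determine all such functions. Heavy tails are indeed what is needed, but they must be polynomial, whereas those of HTAF are exponential. The simplest example is $\frac12+\frac1\pi\arctan z$. The key observation is that, for these activations, gradient flow on a stochastic binary network preserves a finite measure on the parameter space. Such a flow cannot settle in the interior. It must leave through the boundary, where units are exactly binary.

Our contributions are the following.

1. We prove that gradient flow with a Student activation with $\nu<2$ degrees of freedom ends at a Heaviside network in finite time. This network is at least as good as every relaxed network visited during training (Theorem 3.1).
2. For $\nu<1$, we bound the time polynomially at an arbitrarily small cost in loss. The bound involves no margin, separation or sample size (Theorem 3.2).
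3. We prove that every other activation function fails, including the sigmoid and HTAF with any parameters (Theorem 3.3).
4. We extend the guarantee to stochastic gradient descent (Theorem 3.4) and to deep networks with deterministic forward passes (Corollary 3.5).

## 2 Related works

### 2.1 Training networks with the Heaviside activation function

**Surrogate gradients and convex formulations.** The straight-through estimator [3] keeps the Heaviside function and alters the backward pass. Its dynamics have been analyzed in [4–7], and it need not descend the loss. Ergen et al. [8] replace gradient training by convex programs over hyperplane arrangements. We use exact gradients and make no assumption on the width or the data.

**Smooth relaxations.** Continuation methods sharpen the activation on a schedule [9], and Smith and Islam [10] binarize the layers progressively from input to output. Rounding can be costly: smooth networks are more expressive than Heaviside networks [2], and even globally optimal relaxed logic-gate networks can have a positive rounding gap [11].

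**Stochastic binary networks.** The closest result is due to Shekhovtsov, Yanush and Flach [12, Proposition A.1], following Raiko et al. [13]. They show that, with free scales and biases, some effectively deterministic network is at least as good as a given stochastic one. One obtains it by absorbing a realization of the noise into the biases. This is a jump in parameter space, and it is available for every noise distribution. We ask whether gradient flow reaches a deterministic network by itself, and the answer depends sharply on the distribution.

### 2.2 Harmonic potentials and volume-preserving flows

Several of our tools come from other fields. The Student density is the Poisson kernel of the Caffarelli–Silvestre extension problem [14]. Deriving a smoothing kernel from a maximum principle is a standard idea in scale-space theory [15]. Panigrahy et al. [16] use Earnshaw's theorem to exclude local minima of certain two-layer networks. Liouville's formula controls travel times in gravitational allocation [17, 18], and our argument for avoiding singular sets is in the spirit of Aizenman [19]. The penalty $p(1-p)$ is classical in integer programming [20].

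## 3 Student activation function and its application

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. An *activation function* is a $C^2$ function $\phi$ with $\phi'>0$, $\phi(-\infty)=0$ and $\phi(\infty)=1$. For $\nu>0$, the *Student activation function* is
$$\phi_\nu(z):=c_\nu\int_{-\infty}^z(1+t^2)^{-(\nu+1)/2}\,dt,$$
where $c_\nu$ is the normalizing constant. Its distribution has infinite variance for $\nu\le2$, and our results concern the open range $\nu<2$. In particular, $\phi_1(z)=\frac12+\frac1\pi\arctan z$.

A *network* has $N$ units, evaluated in order on each of $n$ samples. On sample $i$, unit $j$ reads a unit vector $a_j=a_j(i,h_1,\dots,h_{j-1})\in\mathbb R^{d_j}$, where $2\le d_j\le d$, and outputs
$$h_j=\mathbb I(w_j^\top a_j\ge0).$$
The maps $a_j$ are arbitrary. For a layered network, $a_j$ is the preceding layer with a constant $1$ appended, divided by its norm. This division does not affect $h_j$. Thus all deep Heaviside networks are included, with or without skip connections.

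The loss is an arbitrary function $\ell(i,h)\in[0,1]$, and $R_H(w):=\frac1n\sum_i\ell(i,h)$ is the risk of the Heaviside network.

### 3.2 Training objective and gradient flow

We give unit $j$ a temperature $s_j$, write $\theta_j=(w_j,s_j)$, and set
$$p_j:=\phi(w_j^\top a_j/s_j)\quad\text{if }s_j>0,\qquad p_j:=\mathbb I(w_j^\top a_j\ge0)\quad\text{if }s_j=0.$$
The unit is called *soft* in the first case and *hard* in the second. Fix $0\le\lambda\le1/N$, and let $i$ be uniform on $[n]$. We consider two forward passes.

**(S) Sampled.** The outputs are drawn successively as $h_j\sim\mathrm{Bernoulli}(p_j)$, and $R(\theta):=\mathbb E\,\ell(i,h)$. No further assumption is made.

**(D) Deterministic.** The units form one layer, so that $a_j$ depends only on $i$, and $R(\theta):=\mathbb E\,\ell(i,p)$. Here $\ell(i,\cdot)$ is real analytic near $[0,1]^N$, and on this cube it satisfies $0\le\ell\le1$, $|\partial_j\ell|\le1$ and $\partial_j^2\ell\le\lambda$.

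In both cases the objective is
$$F(\theta):=R(\theta)+\lambda\sum_{j=1}^N\mathbb E[p_j(1-p_j)].$$
The main case is (S) with $\lambda=0$, where $F$ is simply the expected loss. If all units are hard, then $F=R_H$.

Given initial weights $v_j\in\mathbb R^{d_j}$, we start at $\theta_j(0)=(v_j,1)/\sqrt{1+|v_j|^2}$, which represents the unit $\phi(v_j^\top a_j)$. All soft units follow the Euclidean gradient flow
$$\dot\theta_j=-\nabla_{\theta_j}F. \tag{1}$$
A unit whose temperature reaches zero stays fixed from then on. Training *ends* when no soft unit remains, or when $F$ no longer depends on the remaining soft units. In the latter case their temperatures are set to zero.

Since $F$ is invariant under rescaling $\theta_j$, the flow conserves $|\theta_j|$. Hence a soft unit moves on the hemisphere
$$M_j:=\{\theta_j:|\theta_j|=1,\ s_j>0\}.$$
For $\nu<2$, let $\mu_j$ be the probability measure on $M_j$ whose density with respect to surface measure is proportional to $s_j^{1-\nu}$. Let $\mu:=\bigotimes_j\mu_j$. Its null sets correspond to the Lebesgue null sets of initial weights.

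### 3.3 Exact binarization in finite time

**Theorem 3.1.** *Let $\phi=\phi_\nu$ with $0<\nu<2$. Consider any network, data set and loss, under (S) or (D). For almost every initialization, training ends at a finite time $t_*$ at a Heaviside network $w^*$ with no zero pre-activation on the data. For every $t\le t_*$,*
$$R_H(w^*)=F(\theta(t))-\int_t^{t_*}|\dot\theta|^2\ \le\ R(\theta(t))+\frac{\lambda N}{4}. \tag{2}$$
*In particular, if $\lambda=0$, then $R_H(w^*)=\min_tR(\theta(t))$.*

Theorem 3.1 shows that there is no gap between training and inference. Since the initial point is arbitrary up to a null set, the flow may also be started from a small random perturbation of any pretrained network.

The mechanism is visible in a single unit. For $p=\phi_\nu(w^\top a/s)$, put $u=w^\top a$ and $r=\sqrt{u^2+s^2}$. Then
$$\nabla p=c_\nu\,s^{\nu-1}r^{-\nu-1}\,(sa,\,-u),\qquad |\nabla p|=c_\nu\,s^{\nu-1}r^{-\nu}. \tag{3}$$
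The field $(sa,-u)$ generates a rotation that preserves $r$, so $s^{1-\nu}\nabla p$ is divergence free. The weight $s^{1-\nu}$ has finite mass exactly when $\nu<2$.

Formula (3) also bears on vanishing gradients. If $\nu\le1$, then $|\nabla p|\ge c_\nu$ on the whole hemisphere. Thus the gradient of a unit with respect to its own parameters never vanishes, however saturated the unit is. This leads to a time bound.

**Theorem 3.2.** *Let $\phi=\phi_\nu$ with $0<\nu<1$. Let $\epsilon\in(0,1/4]$, $\delta\in(0,1)$ and $\lambda=4\epsilon/N$. Suppose that the initial point has density at most $D$ with respect to $\mu$. Then $R_H(w^*)\le\min_tR(\theta(t))+\epsilon$ almost surely, and with probability at least $1-\delta$,*
$$t_*\le C_\nu\,\frac{N\log(2N)}{\epsilon}\Big(N^2+N\log\frac d\epsilon+\log\frac D\delta\Big),$$
*where $C_\nu$ depends only on $\nu$.*

The bound holds at every depth, and the data do not appear in it. The condition on the initialization is mild. If $\mu$ is conditioned on each $\theta_j$ lying within distance $\varrho\le1$ of a given point of $M_j$, then $\log D=O(\sum_jd_j\log(2/\varrho))$. A normalized real-valued output layer may also be trained at the same time, with a small learning rate; see Appendix A.3.

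We now show that the activation functions of Theorem 3.1 are the only possible ones.

**Theorem 3.3.** *Let $\phi$ be an activation function that is not of the form $\phi_\nu(c\,\cdot)$ with $c>0$ and $0<\nu<2$. Consider (S) with $\lambda=0$.*

*(a) There is a one-unit network and a data set with zero-one loss such that, from a nonempty open set of initial points, training never ends.*

*(b) If $\phi$ is neither a rescaled Student activation function nor a centered Gaussian distribution function, these trajectories can be chosen to converge to a strict local minimum with positive temperature. Such a minimum persists for all sufficiently small $\lambda>0$.*

Together, Theorems 3.1 and 3.3 give a complete classification: **some rescaling of $\phi$ binarizes every network in finite time if and only if $\phi$ is a rescaled Student activation function with $\nu<2$.**

Part (b) applies to every scaled sigmoid. It also applies to HTAF for all $\alpha_0,\alpha_1$. Indeed, the derivative of HTAF decays exponentially, and normalizing its range to $(0,1)$ only changes the one-unit risk by an increasing affine map.

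### 3.4 Applications

#### 3.4.1 Stochastic gradient descent

Under (S), the gradient is a sum over exponentially many patterns, but it can be sampled. We use a standard estimator of local-expectation type [21].

Draw $i$ and $h$. For each soft unit $j$ and each $b\in\{0,1\}$, form $h^{j,b}$ by keeping $h_1,\dots,h_{j-1}$, setting $h_j=b$, and resampling the later units. Then update
$$\theta_j\leftarrow\theta_j-\eta\,\{\ell(i,h^{j,1})-\ell(i,h^{j,0})\}\,\nabla_{\theta_j}p_j. \tag{4}$$
If $s_j$ becomes nonpositive, set it to zero and keep the unit fixed.

**Theorem 3.4.** *Consider (S) with $\phi=\phi_1$ and $\lambda=0$. For almost every initialization and every $T>t_*$, the following holds with probability tending to one as $\eta\to0$. After $\lceil T/\eta\rceil$ steps of (4), the objective does not depend on any remaining soft unit, and the Heaviside network with the current weights has the same activations as $w^*$ on every sample.*

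#### 3.4.2 Deep networks with deterministic forward passes

Park et al. [1] pass the smooth activations themselves to the next layer. In this setting some loss is unavoidable, because smooth networks are more expressive [2]. Applying Theorem 3.1 layer by layer, in the order used in [10], makes this loss inversely proportional to the width.

Consider inputs of unit norm and $L$ hidden layers of width $N$,
$$p^{(1)}=\phi_\nu(W_1x),\qquad p^{(l)}=\phi_\nu\big(W_l(2p^{(l-1)}-\mathbf 1)+b_l\big),$$
with logits $W_{L+1}(2p^{(L)}-\mathbf 1)+b_{L+1}\in\mathbb R^K$ and cross-entropy loss.

**Corollary 3.5.** *Let $0<\nu<2$. Suppose that the entries of $W_2,\dots,W_{L+1}$ are bounded in absolute value by $B/N$, and those of $b_{L+1}$ by $B$. There is a constant $C=C(L,B,K,\nu)$ with the following property.*

*For $l=1,\dots,L$, run (1) on layer $l$ under (D), with the other layers fixed, the loss divided by $C$, and $\lambda=N^{-2}$. For almost every such network, the procedure ends in finite time. It returns a deep Heaviside network of the same architecture whose training loss exceeds that of the initial smooth network by at most $LC/(4N)$.*

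The case $L=1$, with $x$ the normalized output of a fixed backbone, is the binary layer of the Implicit Concept Bottleneck Model of [1].

## 4 Conclusion

We determined the activation functions for which gradient flow always turns a relaxed network into an exact Heaviside network in finite time. Up to scale, they are the Student distribution functions with fewer than two degrees of freedom. This gives a precise form to the idea that binary representations call for heavy tails.

The results have limitations. They concern the training loss and do not assert global optimality, which is NP-hard to attain even for three units [22]. In particular, a unit may harden before it has learned much. The polynomial bound is in continuous time, and Theorem 3.4 gives no rate in $\eta$. The proofs use unshared weights and a common learning rate for weights and temperatures. Removing these two restrictions, and testing the method empirically, are left for future work.

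## Appendix A. Proofs

### A.1 Auxiliary lemmas

Throughout this subsection, $\phi=\phi_\nu$ with $0<\nu<2$.

A *context* $k$ of unit $j$ is a tuple $(i,h_1,\dots,h_{j-1})$ under (S), and a sample $i$ under (D). Each unit has at most $n2^N$ contexts. Let $a_{jk}$ and $p_{jk}$ be the values of $a_j$ and $p_j$ in context $k$, and put
$$u_{jk}:=w_j^\top a_{jk},\qquad r_{jk}:=(u_{jk}^2+s_j^2)^{1/2}.$$
The function $p_{jk}$ is continuous on the closed hemisphere wherever $r_{jk}>0$. Let $\pi_{jk}$ be the probability that context $k$ occurs. Then $\sum_k\pi_{jk}=1$ and $\pi_{jk}\le1/n$.

**Lemma A.1.** *We have $F=\Psi((p_{jk})_{j,k})$, where $\Psi$ is real analytic near the unit cube. Writing $\partial_{jk}=\partial/\partial p_{jk}$, we have on the cube*
$$|\partial_{jk}\Psi|\le3\pi_{jk},\qquad \partial_{jk}^2\Psi\le-\lambda\pi_{jk},\qquad \partial_{jk}\partial_{jl}\Psi=0\quad(k\ne l).$$

*Proof.* Under (S), $\Psi$ is a polynomial. Conditioning on the context and the output of unit $j$ gives
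$$\Psi=A_j+\sum_k\pi_{jk}\big\{p_{jk}Q^1_{jk}+(1-p_{jk})Q^0_{jk}+\lambda p_{jk}(1-p_{jk})\big\}. \tag{5}$$
Here $A_j$ is the expected penalty of the earlier units. The number $Q^b_{jk}\in[0,5/4]$ is the expected loss plus the expected penalty of the later units, given context $k$ and $h_j=b$. None of $A_j,\pi_{jk},Q^b_{jk}$ depends on $(p_{jl})_l$, and the claims follow.

Under (D), different contexts occur in different summands of $\Psi$. Moreover, $|\partial_{jk}\Psi|\le(1+\lambda)/n$ and $\partial_{jk}^2\Psi\le(\lambda-2\lambda)/n$. ∎

We next study one *stage* of training, in which a nonempty set $J$ of units is soft and the other units are hard and fixed. Let $M_J=\prod_{j\in J}M_j$ and $\mu_J=\bigotimes_{j\in J}\mu_j$. Let $\Phi_t$ be the flow of (1) on $M_J$, and let $\tau(\theta)\in(0,\infty]$ be its maximal existence time. In the next three lemmas, $j$ ranges over $J$.

**Lemma A.2.** *Let $\chi=\lambda c_\nu^2|J|$ if $\nu\le1$, and $\chi=0$ otherwise. For every measurable $g\ge0$,*
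$$\int_{\{\tau>t\}}g(\Phi_t\theta)\,d\mu_J\le e^{-\chi t}\int g\,d\mu_J. \tag{6}$$
*Consequently,*
$$\int\!\!\int_0^{\tau\wedge T}g(\Phi_t\theta)\,dt\,d\mu_J\le T\int g\,d\mu_J. \tag{7}$$

*Proof.* The field $X=(s_ja_{jk},-u_{jk})$ is a skew-symmetric linear function of $\theta_j$. Hence it is tangent to the sphere and has zero spherical divergence. It also satisfies $X\cdot\nabla r_{jk}=0$. By (3), the divergence of $\nabla p_{jk}$ with respect to $\mu_j$ is
$$s_j^{\nu-1}\operatorname{div}\big(s_j^{1-\nu}\nabla p_{jk}\big)=c_\nu s_j^{\nu-1}\operatorname{div}\big(r_{jk}^{-\nu-1}X\big)=0.$$
The chain rule and Lemma A.1 now give
$$\operatorname{div}_{\mu_J}(-\nabla F)=-\sum_{j,k}\partial_{jk}^2\Psi\,|\nabla p_{jk}|^2\ge\lambda\sum_{j,k}\pi_{jk}|\nabla p_{jk}|^2\ge\chi. \tag{8}$$
The last step uses (3) and $s_j,r_{jk}\le1$.

The map $\Phi_t$ is a diffeomorphism from $\{\tau>t\}$ onto its image. By Liouville's formula and (8), its Jacobian with respect to $\mu_J$ is at least $e^{\chi t}$. A change of variables gives (6), and integration in $t$ gives (7). ∎

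**Lemma A.3.** *Suppose that $F$ is not constant on $M_J$. For almost every $\theta$, we have $\tau<\infty$, and the limit $\theta^*=\lim_{t\uparrow\tau}\Phi_t\theta$ exists. At $\theta^*$, some temperature is zero and all $r_{jk}$ are positive.*

*Proof.* **Step 1: finite exit time.** Let $Z=\{\tau=\infty\}$, so that $\Phi_1Z\subset Z$. By (6), the image of $\mu_J|_Z$ under $\Phi_1$ is at most $\mu_J|_Z$. The two measures have the same finite mass, so they are equal. Therefore
$$\int_Z(F-F\circ\Phi_1)\,d\mu_J=0.$$
The integrand is positive except at critical points of $F$. These form a null set, since $F$ is analytic and nonconstant on the connected manifold $M_J$. Hence $\mu_J(Z)=0$.

**Step 2: existence of the limit.** We use the following fact. If $L_1,\dots,L_m$ are linearly independent linear forms and $0\le e_1,\dots,e_m<1$, then $\prod_i|L_i|^{-e_i}$ is integrable on the unit sphere. Indeed, it is homogeneous, and a linear change of variables shows that it is integrable on the unit ball.

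By (3),
$$s_j^{1-\nu}|\nabla p_{jk}|=c_\nu r_{jk}^{-\nu}\le c_\nu|u_{jk}|^{-\nu/2}s_j^{-\nu/2}.$$
Thus $|\nabla F|\in L^1(\mu_J)$. By (7) with $T=1,2,\dots$, almost every trajectory has finite length, and so $\theta^*$ exists. By maximality of $\tau$, it lies outside $M_J$, which means that some temperature is zero.

**Step 3: avoidance of the singular set.** Along a trajectory,
$$\frac{d}{dt}\log r_{jk}=-\sum_l\partial_{jl}\Psi\ \nabla p_{jl}\cdot\nabla\log r_{jk}.$$
The terms with $a_{jl}=\pm a_{jk}$ vanish, because the corresponding rotation preserves $r_{jk}$. For every other $l$, the linear forms $u_{jl},u_{jk},s_j$ are independent. With $e=(2-\nu)/4$,
$$s_j^{1-\nu}\,|\nabla p_{jl}\cdot\nabla\log r_{jk}|\le c_\nu\,r_{jl}^{-\nu}r_{jk}^{-1}\le c_\nu\,|u_{jl}|^{-\nu/2}\,|u_{jk}|^{-(1-e)}\,s_j^{-(\nu/2+e)}.$$
The numbers $\nu/2$, $1-e$ and $\nu/2+e$ are all less than one, so the right side is integrable. By (7), $\log r_{jk}$ has finite variation on $[0,\tau)$ for almost every $\theta$. Hence $r_{jk}(\theta^*)>0$. ∎

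The next stage starts at $\theta^*$, so we must show that $\theta^*$ avoids the exceptional null set of that stage. We do this by bounding its distribution.

Write $w_j=\sqrt{1-s_j^2}\,\omega_j$ with $\omega_j\in S^{d_j-1}$, and let $d\omega_j$ be the uniform probability measure on this sphere. Then
$$d\mu_j=\gamma_j\,s_j^{1-\nu}(1-s_j^2)^{(d_j-2)/2}\,ds_j\,d\omega_j \tag{9}$$
for a constant $\gamma_j$. Let $\Gamma_j$ be the set of points in the closure of $M_J$ at which $s_j=0$ and all $r_{j'k}$, $j'\in J$, are positive. We use the coordinates $(\omega_j,\theta_{-j})$ on $\Gamma_j$, where $\theta_{-j}$ collects the other soft units. The function
$$V_j:=s_j^{1-\nu}\partial_{s_j}F=-c_\nu\sum_k\partial_{jk}\Psi\ u_{jk}\,r_{jk}^{-\nu-1} \tag{10}$$
extends continuously to every point of the closure at which all $r_{j'k}$ are positive.

**Lemma A.4.** *Suppose that $F$ is not constant on $M_J$. For every Borel set $E\subset\Gamma_j$,*
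$$\mu_J\{\tau\le T,\ \theta^*\in E\}\le T\gamma_j\int_E|V_j|\,d\omega_j\,d\mu_{J\setminus\{j\}}. \tag{11}$$
*In particular, almost surely exactly one temperature $s_j$ vanishes at $\theta^*$, and $V_j(\theta^*)\ne0$.*

*Proof.* Let $g\ge0$ be continuous with compact support in $\Gamma_j$, extended by zero. For small $\beta>0$, define on $M_J$
$$G_\beta:=\beta^{-1}\,\mathbb I(s_j<\beta)\,|\partial_{s_j}F|\,g(\omega_j,\theta_{-j}).$$
Consider a trajectory with $\theta^*\in\Gamma_j$. For $\beta<s_j(0)$, its temperature passes from $\beta$ to $0$, so
$$\int_0^\tau\mathbb I(s_j<\beta)\,|\dot s_j|\,dt\ge\beta.$$
The times at which $s_j<\beta$ tend uniformly to $\tau$ as $\beta\to0$. Since $\dot s_j=-\partial_{s_j}F$, it follows that
$$\liminf_{\beta\to0}\int_0^\tau G_\beta(\Phi_t\theta)\,dt\ge g(\theta^*).$$
Fatou's lemma, (7), (9) and the continuity of $V_j$ give
$$\int_{\{\tau\le T,\ \theta^*\in\Gamma_j\}}g(\theta^*)\,d\mu_J\le T\lim_{\beta\to0}\int G_\beta\,d\mu_J=T\gamma_j\int_{\Gamma_j}g\,|V_j|\,d\omega_j\,d\mu_{J\setminus\{j\}}.$$
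Both sides of (11) define Radon measures on $\Gamma_j$, so (11) follows.

By Lemma A.3, almost every trajectory ends in some $\Gamma_j$. The right side of (11) vanishes on the set where another temperature is zero, and on the set where $V_j=0$. This proves the last assertion. ∎

### A.2 Proof of Theorem 3.1

A state with soft set $J$ belongs to $\prod_{j\notin J}S^{d_j-1}\times M_J$. On this space, let
$$m_J:=\bigotimes_{j\notin J}\rho_j\otimes\mu_J,$$
where each $\rho_j$ is a probability measure with the same null sets as $d\omega_j$. The objective depends on the hard weights only through finitely many sign patterns, so the events below are measurable.

Draw the initial point from $\mu=m_{[N]}$. We claim that, at the start of each stage, the law of the state on the event that the soft set is $J$ is absolutely continuous with respect to $m_J$. This holds for the first stage.

Suppose that it holds for a given stage, and condition on the hard weights. There are two cases.

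**Case of nonconstant $F$.** By Lemmas A.3 and A.4, the stage almost surely ends in finite time, with exactly one new hard unit $j$. By (11) and Fubini's theorem, the set of starting states that end in a given $m_{J\setminus\{j\}}$-null set is $m_J$-null. This proves the claim for the next stage. All $r_{j'k}$ are positive at the exit point, so $F$ is continuous there and $u_{jk}\ne0$ for every $k$.

**Case of constant $F$.** Training ends. By absolute continuity, almost surely $u_{jk}\ne0$ for all $j\in J$ and all $k$. As the remaining temperatures decrease to zero, each $p_{jk}$ therefore tends to its Heaviside value. Hence setting these temperatures to zero does not change $F$.

There are at most $N$ stages, so $t_*<\infty$. Along the whole trajectory $F$ is continuous, and within each stage $\frac{d}{dt}F=-|\dot\theta|^2$. Its final value is $R_H(w^*)$. Since $F\le R+\lambda N/4$, we obtain (2). ∎

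### A.3 Proof of Theorem 3.2

The bound on the risk is (2). For the time bound, we choose the measures $\rho_j$ so that the preceding induction becomes quantitative. Constants $C_\nu$ may change from line to line.

Let $f_j(\omega):=\frac1n\sum_k|\omega^\top a_{jk}|^{-\nu}$. By (10) and Lemma A.1, we have $|V_j|\le3c_\nu f_j(\omega_j)$ on $\Gamma_j$ in every stage. For a standard Gaussian vector $Y\in\mathbb R^{d_j}$, Jensen's inequality gives
$$\int|\omega^\top a_{jk}|^{-\nu}d\omega=\frac{\mathbb E|Y_1|^{-\nu}}{\mathbb E|Y|^{-\nu}}\le d_j^{\nu/2}\,\mathbb E|Y_1|^{-\nu}.$$
This is finite because $\nu<1$. Also, $(1-s^2)^{(d_j-2)/2}\ge1/2$ for $s\le(2d_j)^{-1/2}$, so (9) gives $\gamma_j\le C_\nu d_j^{1-\nu/2}$. Therefore
$$3c_\nu\gamma_j\int f_j\,d\omega\le\Lambda:=C_\nu\,d\,2^N.$$

Take $\rho_j$ proportional to $f_j\,d\omega_j$. Fix $T>0$, and call a stage with soft set $J$ *late* if it lasts longer than $T/|J|$. Suppose that the state at the start of a stage has a sub-probability law bounded by $D'm_J$. Then:

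- By (6) with $g=1$, the stage is late with probability at most $D'e^{-\lambda c_\nu^2T}$.
- By (11), on the event that the stage is not late and hardens unit $j$, the law of the next state is bounded by $D'T\Lambda\,m_{J\setminus\{j\}}$.

There are at most $N^q$ possible sequences of the first $q$ hardened units. Summing over the first late stage gives
$$\mathbb P(\text{some stage is late})\le D\sum_{q=0}^{N-1}(NT\Lambda)^qe^{-\lambda c_\nu^2T}\le D(1+NT\Lambda)^Ne^{-\lambda c_\nu^2T}.$$
Write $NT\Lambda=xy$ with $x=2N^2\Lambda/(\lambda c_\nu^2)$ and $y=\lambda c_\nu^2T/(2N)$. Since $1+xy\le(1+x)e^y$, the probability is at most $D(1+x)^Ne^{-\lambda c_\nu^2T/2}$. This equals $\delta$ for
$$T=\frac{2}{\lambda c_\nu^2}\Big(N\log(1+x)+\log\frac D\delta\Big).$$
If no stage is late, then $t_*\le T\sum_{q=1}^N1/q\le T(1+\log N)$. Substituting $\lambda=4\epsilon/N$ completes the proof. ∎

**Training a real-valued output layer.** Suppose that $\ell$ also depends smoothly on a parameter $\xi$ in a product of spheres, and satisfies our assumptions for every $\xi$. Let $\dot\xi=-\kappa\nabla_\xi F$, where $\kappa\Delta_\xi\ell\le\lambda c_\nu^2/2$. Then Theorem 3.2 remains true, with $\mu$ multiplied by the uniform distribution of $\xi$.

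Indeed, the divergence in (8) is still at least $\chi/2$, so (6) holds with half the rate and already gives $\tau<\infty$ almost surely. The velocity $\dot\xi$ is bounded, and the functions $r_{jk}$ do not involve $\xi$. The remaining arguments are therefore unchanged when $\xi$ is included in $\theta_{-j}$.

### A.4 Proof of Theorem 3.3

**Proof of (b).** We first show that some function
$$G(v)=\sum_{i=1}^qc_i\,\phi(v^\top a_i),\qquad a_i\in S^1,\ c_i\in\mathbb R,$$
has a critical point in $\mathbb R^2$ with positive definite Hessian. Suppose not, and fix $\varrho>0$.

Let $\mathcal V$ be the linear span of the pairs
$$\big(\phi'(\varrho\cos t)\,a,\ \phi''(\varrho\cos t)\,aa^\top\big),\qquad a=(\cos t,\sin t).$$
These are the gradients and Hessians of $\phi(v^\top a)$ at $v=(\varrho,0)$. By assumption, the subspace $\{H:(0,H)\in\mathcal V\}$ misses the open cone of positive definite matrices. By separation, it is orthogonal to some nonzero positive semidefinite matrix $A$. Thus, on $\mathcal V$, the functional $(g,H)\mapsto\operatorname{tr}(AH)$ depends only on $g$, and it equals $-b^\top g$ for some $b\in\mathbb R^2$. That is,
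$$a^\top Aa\ \phi''(\varrho\cos t)+b^\top a\ \phi'(\varrho\cos t)=0\quad\text{for all }t.$$
Averaging over $\pm t$ and putting $z=\varrho\cos t$, we obtain
$$\Big\{A_{11}\frac{z^2}{\varrho^2}+A_{22}\Big(1-\frac{z^2}{\varrho^2}\Big)\Big\}\phi''(z)+\frac{b_1}{\varrho}\,z\,\phi'(z)=0,\qquad|z|<\varrho.$$

Take $\varrho$ so large that $\phi$ is not affine on $(-\varrho,\varrho)$. If $A_{22}=0$, then $A_{11}>0$. Dividing by $z$ and letting $z\to0$ would then give $b_1=0$, and hence $\phi''=0$ on this interval. Therefore $A_{22}>0$, and
$$\frac{\phi''(z)}{\phi'(z)}=-\frac{\alpha z}{1+\beta z^2},\qquad 1+\beta z^2>0,\qquad|z|<\varrho,$$
for some $\alpha\ne0$ and $\beta$.

These two constants are determined by $\phi$ near zero, so they do not depend on $\varrho$. Letting $\varrho\to\infty$ shows that $\beta\ge0$. We now integrate, and use that $\phi'$ is a probability density. If $\beta=0$, then $\phi$ is a centered Gaussian distribution function. If $\beta>0$, then $\phi=\phi_\nu(\sqrt\beta\,\cdot)$ with $\nu=\alpha/\beta-1>0$. Both cases are excluded, so the required $G$ exists.

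A nondegenerate minimum survives small $C^2$ perturbations. We may therefore take the $c_i$ rational and, after scaling, integer. Form a data set with $|c_i|$ copies of $a_i$, labeled $0$ if $c_i>0$ and $1$ if $c_i<0$. The expected zero-one loss of one unit is
$$R(w,s)=\text{const}+G(w/s)\Big/\sum_i|c_i|.$$
The map $(w,s)\mapsto w/s$ is a diffeomorphism from the hemisphere onto $\mathbb R^2$. Hence $R$ has a nondegenerate minimum inside the hemisphere, and this minimum attracts an open set. It persists for small $\lambda$, again by nondegeneracy. ∎

If $\phi(-z)=1-\phi(z)$, as for the sigmoid and HTAF, adding a bias $b$ does not remove the minimum. Include the samples $-a_i$ with the opposite labels. The risk is then even in $b$, and at $b=0$ its second derivative in $b$ equals its Laplacian in $v$, which is positive at the minimum.

**Proof of (a).** By (b), only the Gaussian case and the Student case with $\nu\ge2$ remain. In both, $\phi'(z)\le C|z|^{-3}$.

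Take one sample $a$ with label $0$, so that $F=\phi(u/s)$ with $u=w^\top a$, and start with $u(0)<0$. Since $\dot u=-\phi'(u/s)/s<0$, we have $|u(t)|\ge|u(0)|$. Hence
$$|\dot s|=\frac{|u|}{s^2}\,\phi'(u/s)\le\frac{Cs}{u(0)^2}.$$
It follows that $s(t)\ge s(0)e^{-Ct/u(0)^2}>0$ for all $t$. ∎

### A.5 Proof of Theorem 3.4

Fix an initialization for which the almost sure conclusions of Lemma A.4 and Appendix A.2 hold in every stage. By (5), the update (4) has conditional mean $-\eta\nabla F$.

For $\nu=1$, $s>0$ and $u\ne0$, we have
$$\phi_1(u/s)=\mathbb I(u>0)-\tfrac1\pi\arctan(s/u),$$
and the right side is smooth across $s=0$. All $r_{jk}$ are bounded below on the closed trajectory of a stage. Thus $\nabla F$ extends smoothly to a neighborhood of this trajectory in Euclidean space, and the estimator is bounded on the part of that neighborhood where it is used.

Let unit $j$ harden at time $\tau$ of the stage. By Lemma A.4, $\partial_{s_j}F=V_j\neq0$ at the exit point, and the other temperatures are positive. The solution therefore extends slightly beyond $\tau$, with $s_j<0$ there.

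Suppose that the iterates start the stage at a distance $o_{\mathbb P}(1)$ from the flow. Stop them at the first clipping, or when they leave the neighborhood. Over $O(1/\eta)$ steps, their accumulated noise is a martingale with variance $O(\eta)$. By Doob's inequality and the discrete Gronwall inequality, they remain uniformly within $o_{\mathbb P}(1)$ of the extended solution.

Hence, with probability tending to one, the first clipped unit is $j$. The clipping occurs at time $\tau+o_{\mathbb P}(1)$ and at a distance $o_{\mathbb P}(1)$ from the exit point. Since all $u_{jk}$ are nonzero there, the clipped unit has the same output in every context as under the flow. The next stage thus has the same objective, and we may repeat the argument.

If soft units remain at time $t_*$, then $F$ is constant in them and their mean update is zero. They move by $o_{\mathbb P}(1)$ before time $T$, so the signs of their pre-activations are also preserved. ∎

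### A.6 Proof of Corollary 3.5

Suppose that layers $1,\dots,l-1$ are hard. For $l\ge2$, the input $(1,2h^{(l-1)}-\mathbf 1)$ of layer $l$ has the constant norm $\sqrt{N+1}$. Hence each pre-activation of layer $l$ has the form $v_j^\top a$, where the unit vector $a$ depends only on the sample. For $l=1$ this holds by assumption.

Regard the loss as a function of $p^{(l)}\in[0,1]^N$. It is real analytic. Let $\alpha_m$ and $\beta_m$ be the largest absolute first and second derivatives, with respect to a single coordinate of $p^{(l)}$, of a pre-activation in layer $m>l$. Then $\alpha_{l+1}\le2B/N$, $\beta_{l+1}=0$, and
$$\alpha_{m+1}\le2B\|\phi_\nu'\|_\infty\,\alpha_m,\qquad\beta_{m+1}\le2B\big(\|\phi_\nu''\|_\infty\,\alpha_m^2+\|\phi_\nu'\|_\infty\,\beta_m\big).$$
The logits are bounded by $2B$. Thus, for some $C=C(L,B,K,\nu)$,
$$0\le\ell\le C,\qquad|\partial_j\ell|\le C/N,\qquad|\partial_j^2\ell|\le C/N^2.$$
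The loss $\ell/C$ therefore satisfies (D) with $\lambda=N^{-2}$. By Theorem 3.1, layer $l$ becomes hard in finite time, and the loss increases by at most $C\lambda N/4=C/(4N)$.

It remains to account for the exceptional sets. For fixed later layers, the objective for layer $l$ depends on the earlier layers only through their binary outputs on the data. There are finitely many such patterns, and each excludes a null set of parameters of layer $l$. By Fubini's theorem, the excluded networks form a null set. Summing over $l$ completes the proof. ∎
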